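# Decidable Equivalence and Refutable Inference for Rectangular Loop Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis space is refutably inferable if a machine identifies each of its members from data and rejects the space on every other function (Mukouchi and Arikawa). Miyahara sliced the functions computed by unnested loop programs into such spaces. Those functions are piecewise linear, so they include neither products nor exponential laws.

We call a loop program with affine assignments *rectangular* if no nest of loops changes the bound of one of its inner loops. These programs compute exactly the functions built from addition, multiplication and matrix powers $A^n$, where both $A$ and $n$ may be results of earlier steps. We prove that their equivalence problem is decidable, at every depth of nesting. This contains the decidability theorems of Tsichritzis for unnested loops and of Richardson and Macintyre for exponential identities. We deduce that the rectangular programs with at most $m$ loops, at most $m$ work variables and arbitrary coefficients are refutably inferable with a single guess. One inner loop with a changing bound destroys both conclusions.

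## 1. Introduction

A system for machine discovery should notice when its hypothesis space contains no law that fits the data. Mukouchi and Arikawa [MA95] formalized this requirement as refutable inference, and Jain, Kinber, Wiehagen and Zeugmann [JKWZ03] developed an abstract theory of it for recursive functions.

Miyahara [Miy95] asked for refutable spaces given by a concrete programming system, with laws such as $F=ma$ and $E=mc^2$ in mind. He constructed rich series of such spaces for $Loop(1)$, the loop programs [MR67] without nesting. These programs, however, cannot multiply two inputs.

The obstacle to going further is the equivalence problem. Miyahara's machines guess only once, and any such machine yields a decision procedure for equivalence (Lemma 1). Equivalence is decidable for $Loop(1)$ [Tsi70] and undecidable for $Loop(2)$ [MR67].

Several other decidable cases are known. Unnested loops over other instruction sets were studied in [HC77, GI81, IR84]. Richardson [Ric69] and Macintyre [Mac81] decided the identities between terms in addition, multiplication and exponentiation. Kauers [Kau07] and Bell and Sun [BS26] decide identities for sequences generated by a fixed rational recurrence. The class in [BS26] includes $u(P(n))$ and $u(d^n)$ for a linear recurrence sequence $u$ and a polynomial $P$. Hrushovski, Ouaknine, Pouly and Worrell [HOPW18] compute the polynomial invariants of affine programs, in which the control is nondeterministic and does not depend on computed values.

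Our main result is that **identities between expressions built from natural numbers, variables, addition, multiplication and entries of matrix powers are decidable** (Theorem 2). Matrix entries and exponents may be arbitrary expressions of the same kind. The theorem of Richardson and Macintyre is the case of $1\times1$ matrices. Constant matrices already give $Loop(1)$ and all compositions of linear recurrences with natural coefficients, such as $Fib(Fib(Fib(x)))$. We know of no earlier decision procedure even for this case.

These expressions are equivalent to rectangular loop programs. Counting loops and variables slices them into refutably inferable classes (Theorem 3), which contain the product laws above, exponential growth, and linear dynamical systems with unknown natural coefficients.

Section 2 recalls refutable inference. Section 3 introduces rectangular programs and matrix circuits. Section 4 shows that rectangularity cannot be dropped. Section 5 decides equivalence, and Section 6 constructs the inference machines and the rich series.

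## 2. Refutable and Finite Inference

Let $N=\{0,1,2,\ldots\}$. A *class* is a recursively indexed family of total recursive functions $N^s\to N$, where the arity $s$ may vary. For a set $\mathcal P$ of programs, $\mathcal{FP}$ is the set of functions they compute. A *presentation* of a function lists its graph in any order.

**Definition 1.** [MA95, Miy95] A *refutably inductive inference machine* (RIIM) reads a presentation and may output programs, or output "refute" and stop. It *refutably infers* a class $\mathcal C$ if the following holds for every presentation of every total function $f$. If $f\in\mathcal C$, its outputs converge to a program of the class for $f$. Otherwise it outputs "refute". It *refutably and finitely infers* $\mathcal C$ if, in addition, it outputs only one program when $f\in\mathcal C$.

**Definition 2.** [Miy95] Let $\mathcal C_*$ be a class that is not refutably inferable. Refutably inferable classes $\mathcal C(m)$, $m\ge1$, with union $\mathcal C_*$ form a (1-dimensional) *rich series slicing* $\mathcal C_*$ if $\mathcal C(1)$ and each difference $\mathcal C(m+1)\setminus\mathcal C(m)$ contain infinitely many functions of every arity $s\geq1$.

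We need two standard observations.

**Lemma 1.** (1) Let $\mathcal C$ be refutably inferable. If a total function $f$ agrees on each finite set with some member of $\mathcal C$, then $f\in\mathcal C$.

(2) Let $\mathcal C$ be refutably and finitely inferable. Given programs for $f,g\in\mathcal C$, we can decide whether $f=g$.

*Proof.* (1) Otherwise the machine refutes on a finite part of $f$, and that part extends to a presentation of a member of $\mathcal C$.

(2) Run the machine on $f$ until it outputs a program. If $g$ agrees with the data read so far, the same program must also compute $g$. Otherwise $f\ne g$. □

## 3. Rectangular Loop Programs and Matrix Circuits

**Definition 3.** An *affine assignment* is a simultaneous assignment $(X_1,\ldots,X_k):=(\ell_1,\ldots,\ell_k)$, where each $\ell_i$ is an affine expression in the program variables with coefficients in $N$. Constant terms count as coefficients.

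A *program* is built from affine assignments by sequencing and by `LOOP X ... END`. A loop repeats its body as many times as the value of its *bound* `X` on entry. Variables other than the inputs are *work variables* and start at 0. One variable is the output.

A *nest* is an outermost loop together with its body, and the loops in that body are its *inner loops*. A program is *rectangular* if no nest contains an assignment to the bound of one of its inner loops. $Rect$ denotes the set of rectangular programs. $Rect(m)$ consists of those with at most $m$ loops and at most $m$ work variables.

An affine assignment abbreviates an ordinary loop program in the sense of [MR67]. Clearly $Loop(1)\subseteq Rect$. A result of one nest may serve as any bound in a later nest.

**Example 1.** The following rectangular programs compute $xy$, $x^y$ and the Fibonacci number $Fib(x)$.

```
INPUT X,Y; LOOP X Z:=Z+Y END; OUTPUT Z
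INPUT X,Y; Z:=1; LOOP Y W:=0; LOOP X W:=W+Z END; Z:=W END; OUTPUT Z
INPUT X; W:=1; LOOP X (Z,W):=(W,Z+W) END; OUTPUT Z
```

A *form* is a rectangular program in which some coefficients are unknowns $\mathbf a$. It defines a function $F(\mathbf a,\mathbf x)$. Its *instances* arise by giving the unknowns values in $N$.

**Definition 4.** A *matrix circuit* is a finite sequence of gates. Each gate is an input, a constant in $N$, the sum or product of two earlier gates, or an entry of $A^n$. In the last case $A$ is a square matrix of earlier gates, the *exponent* $n$ is an earlier gate, and $A^0=I$.

We identify a gate with the function it computes. By padding, we assume that all matrices of a circuit have the same size $d$.

**Lemma 2.** Rectangular programs and matrix circuits can be translated effectively into each other. The function $F(\mathbf a,\mathbf x)$ of a form is also computed by a matrix circuit, which can be found effectively.

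*Proof.* Append a coordinate 1 to the vector of program variables. An assignment then acts by a matrix whose entries are constants or unknowns. Within a nest, sequencing multiplies matrices, and a loop raises the matrix of its body to a power. By rectangularity, each exponent is the value of a variable on entry to the nest. This gives a circuit.

Conversely, products are computed as in Example 1. To compute $A^nv$, repeat $n$ times: set $w:=0$, execute `LOOP` $A_{ij}$ $\;w_i:=w_i+v_j$ `END` for all $i,j$, and set $v:=w$. This nest is rectangular. □

We use the partitions of Tsichritzis [Tsi70]. Write $u\sim_{B,D}u'$ if $u=u'$, or if $u,u'\ge B$ and $u\equiv u'\pmod D$. This is a congruence of finite index on the semiring $N$. A *$(B,D)$-cell* of $N^s$ is a product of $s$ classes. Each factor is a singleton or an infinite progression, and each cell meets $[0,B+D)^s$.

**Lemma 3.** Given a circuit and $(B,D)$, we can compute $(B',D')$ such that every gate is constant modulo $\sim_{B,D}$ on every $(B',D')$-cell.

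*Proof.* Use induction on the number of gates, always taking $B'\ge B$ and $D\mid D'$. Only a last gate that is an entry of $A^n$ needs an argument. The $d\times d$ matrices over $N/{\sim_{B,D}}$ form a finite monoid. Compute $B_1\ge B$ and a multiple $D_1$ of $D$ such that $G^{B_1+D_1}=G^{B_1}$ for all its elements $G$. Apply the induction hypothesis to the earlier gates with $(B_1,D_1)$. □

## 4. One Changing Inner Bound Is Already Too Much

**Theorem 1.** Each of the following holds for some effective family of programs with a fixed number of loops and variables, in which only one inner loop has a bound that is assigned in its nest.

(1) No refutably inferable class contains all the functions computed by the family.

(2) Equivalence within the family is undecidable, although the changing bound is just the running index of the outer loop. No refutably and finitely inferable class contains all the functions computed by the family.

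*Proof.* (1) For $a,b\in N$, the following program outputs 1 if $ax\le by$, and 0 otherwise.

```
INPUT X,Y; (U,V):=(aX,bY);
LOOP V  W:=0; LOOP U (U,W):=(W,W+1) END  END;
Z:=1; LOOP U Z:=0 END; OUTPUT Z
```

For irrational $\theta>0$, the characteristic function of $\theta x\le y$ agrees on any finite set with one of these programs. By Lemma 1(1), a refutably inferable class containing them would be uncountable.

(2) By Matiyasevich's theorem [Mat70], there are polynomials $P,Q$ with coefficients in $N$ such that $\{e\mid\exists\mathbf x\ P(e,\mathbf x)=Q(e,\mathbf x)\}$ is not recursive. Load the constant $e$, compute $U=P^2+Q^2$ and $V=2PQ$ by a rectangular program, and continue as follows.

```
(Y,Z,I):=(1,0,0);
LOOP U
  (Y',Z'):=(0,0);
  LOOP V (Y',Z'):=(Y'+Y,Z'+Z) END;
  LOOP I (Y',Z'):=(Y'+Z,Z'+Y) END;
  (Y,Z,I):=(Y',Z',I+1)
END
```

At the end, $Y-Z=\prod_{0\le i<U}(V-i)$. This is nonzero exactly when $V\ge U$, that is, when $P=Q$. So the programs with outputs `Y` and `Z` are equivalent exactly when $P(e,\mathbf x)=Q(e,\mathbf x)$ has no solution. Now apply Lemma 1(2). □

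## 5. Equivalence of Rectangular Loop Programs Is Decidable

Our algorithm evaluates a circuit formally. It treats the power of an eigenvalue as a new transcendental unless the laws of exponents determine it. We must show that this misses no identity. We must also show that every formal identity holds at every input, including inputs where eigenvalues collide or vanish. Both facts follow from two embeddings of the formal evaluation into an ultrapower of a $p$-adic field.

The formal evaluation adapts the construction of free exponential rings and fields [vdD84, Zil05]. Deriving a relative Schanuel inequality from Ax's theorem is an idea from the same subject; see [Kir10]. The $p$-adic treatment of powers goes back to Skolem.

Call a circuit *prepared* if it has $s\ge1$ inputs and all its exponents are at least $d$ everywhere on $N^s$. We fix a prepared circuit until the proof of Theorem 2.

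### 5.1. Formal evaluation

Let $A$ be a $d\times d$ matrix over an algebraically closed field of characteristic 0. Let $P_\lambda$ be the projections onto its generalized eigenspaces. Given a field element $n$ and a value $\mu_\lambda$ for each nonzero eigenvalue, put

$$Pow(A,n,\mu)=\sum_{\lambda\ne0}\mu_\lambda\sum_{i<d}\binom ni\lambda^{-i}(A-\lambda I)^iP_\lambda. \tag{1}$$

This equals $A^n$ when $n\ge d$ is an integer and $\mu_\lambda=\lambda^n$.

Elements are *multiplicatively independent modulo* a group $G$ if no nontrivial product of their integer powers lies in $G$. A *system of roots* of $b$ is a homomorphism $q\mapsto b^q$ on $\mathbb Q$ with $b^1=b$.

The formal evaluation processes the gates in order and maintains the following data.

- An algebraic closure $K$ of $\mathbb Q(X_1,\ldots,X_s,t_1,\ldots,t_u)$, where the $X_i$ and $t_i$ are indeterminates and each $t_i$ has a system of roots.
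- A *formal value* in $K$ for each processed gate. These values generate a $\mathbb Q$-algebra $E$.
- *Bases* $b_1,\ldots,b_c\in K^\times$, each with a system of roots. We put $J=\{j\mid b_j\notin\overline{\mathbb Q}\}$.
- A $\mathbb Q$-subspace $W\subseteq E^c$, with a basis consisting of the unit vectors $\varepsilon_1,\ldots,\varepsilon_c$ and further vectors $e^{(1)},\ldots,e^{(u)}$.

Define a homomorphism $\chi:W\to K^\times$ by $\chi(q\varepsilon_j)=b_j^q$ and $\chi(qe^{(i)})=t_i^q$. Thus $\chi(e)$ stands for $\prod_jb_j^{e_j}$. We maintain the following condition.

**(A)** The $b_j$ with $j\notin J$ are multiplicatively independent. The $t_i$ together with the $b_j$, $j\in J$, are multiplicatively independent modulo $\overline{\mathbb Q}^\times$.

Initially $u=c=0$. The $i$-th input has value $X_i$. Constants, sums and products are evaluated in $K$. At a power gate, let $A$ and $n$ be the formal values of the matrix and the exponent. For each nonzero eigenvalue $\lambda$ of $A$ we perform three steps. Whenever a base is added, old vectors are padded with 0 and the new unit vector is added to $W$.

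*Step 1.* If $\lambda$, the $t_i$ and the $b_j$ $(j\in J)$ are multiplicatively independent modulo $\overline{\mathbb Q}^\times$, add $\lambda$ as a base. Otherwise a dependence gives $\lambda=\alpha\chi(w)$ with $w\in W$ and $\alpha\in\overline{\mathbb Q}^\times$. In that case, add $\alpha$ as a base if it is multiplicatively independent of the $b_j$ $(j\notin J)$. In all cases we can now write

$$\lambda=\zeta\,\chi(e),\qquad e\in W,\quad \zeta\text{ a root of unity}.$$

*Step 2.* If $ne\notin W$, add $e^{(u+1)}=ne$ to the basis of $W$ and adjoin a new indeterminate $t_{u+1}$.

*Step 3.* Ask for the residue $r$ of the exponent modulo the order of $\zeta$. Put $\mu_\lambda=\zeta^r\chi(ne)$.

The formal value of the gate is the appropriate entry of $Pow(A,n,\mu)$. The steps preserve (A).

All of this is effective. We work in a computable algebraically closed field with a given transcendence basis, and choose successive roots by a fixed rule. Linear dependence over $\mathbb Q$ in a finitely generated field is decided by linear algebra. A product $\prod a_i^{z_i}$ is algebraic over $\mathbb Q$ exactly when $\sum z_i\,\partial a_i/a_i=0$ for every partial derivative $\partial$, which is again a linear condition. Finally, the multiplicative relations among given algebraic numbers are generated by relations with effectively bounded exponents [Mas88].

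A *run* is determined by the answers given in Step 3. There are at most $d$ questions per gate, each with finitely many possible answers. So we can list all runs and compute a common multiple $M$ of all the orders that occur in them.

Now let $S\subseteq N^s$ be a $(B,D)$-cell whose factors are all infinite, and on which every exponent is constant modulo $M$. We fix the run that is answered by these residues.

### 5.2. A transcendence inequality

Let $p$ be a prime and let $C$ be an algebraic closure of $\mathbb Q_p$. Let $\log:C^\times\to C$ be the $p$-adic logarithm, normalized by $\log p=0$. It is a homomorphism, and the units in its kernel are the roots of unity. For a finite extension $L$ of $\mathbb Q_p$, it maps $L^\times$ into a bounded subset of $L$.

Fix a nonprincipal ultrafilter on $N$, and write ${}^*Y$ for the ultrapower of a set $Y$. Put

$$\Omega=\bigcup_{[L:\mathbb Q_p]<\infty}{}^*L .$$

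This field is algebraically closed, since each $L$ has only finitely many extensions of a given degree.

An element of $\Omega$ is *finite* if its absolute value is below some real number. It is *infinitesimal* if its absolute value is below every positive real number. The finite elements form a valuation ring, whose maximal ideal $\mathfrak m$ consists of the infinitesimals. By local compactness this ring is $C+\mathfrak m$. We write $\mathrm{st}$ for its projection to $C$.

Convergent power series over any $L$ can be evaluated at infinitesimals. The logarithm extends coordinatewise to $\Omega^\times$ and takes finite values. Its restriction to $1+\mathfrak m$ is inverse to $\exp:\mathfrak m\to1+\mathfrak m$.

We use three classical results.

- [Ax71, Theorem 3] Let a field of characteristic 0 have derivations $\partial_1,\ldots,\partial_m$ with common constant field $L$. Let $z_1,\ldots,z_k$ be $\mathbb Q$-linearly independent modulo $L$, and let $a_j\neq0$ satisfy $\partial_ia_j=a_j\partial_iz_j$. Then $\mathrm{trdeg}_L\,L(z,a)\ge k+\mathrm{rank}(\partial_iz_j)$.
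- [Abh56, Theorem 1] If a valuation of the fraction field of a Noetherian local domain $O$ dominates $O$, its value group has rational rank at most $\dim O$.
- [GR71] The ring $L\{T_1,\ldots,T_k\}$ of convergent power series is Noetherian and local. Its quotient $O$ by a prime ideal is a finite module over an $L$-subalgebra isomorphic to $L\{w_1,\ldots,w_m\}$, where $m=\dim O$.

**Lemma 4.** If $g_1,\ldots,g_n\in\Omega^\times$ are multiplicatively independent modulo $C^\times$, then

$$\mathrm{trdeg}_C\,C(g_1,\ldots,g_n,\log g_1,\ldots,\log g_n)\ge n.$$

*Proof.* Choose $L$ with all $g_i\in{}^*L$. We may measure transcendence degrees over $L$. After taking powers and dividing by constants, we have

$$g_i=p^{\gamma_i}\exp z_i,\qquad \gamma_i\in{}^*\mathbb Z,\quad z_i=\log g_i\in\mathfrak m.$$

After a multiplicative change of basis in $GL_n(\mathbb Z)$, the elements $z_1,\ldots,z_k$ are $\mathbb Q$-linearly independent and the other $z_i$ are 0. Then $\gamma_{k+1},\ldots,\gamma_n$ are linearly independent in ${}^*\mathbb Z/\mathbb Z$. Extend them to a maximal independent subfamily of the $\gamma_i$, with $r$ members. Let $\tau_1,\ldots,\tau_r\in\mathfrak m$ be the corresponding elements $p^{\pm\gamma_i}$.

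The field $L(g,z)$ contains $n-k$ of the $\tau_j$. Every $p^{\gamma_i}$, and hence every $\exp z_i$, is algebraic over $L(g,z,\tau)$. Therefore

$$\mathrm{trdeg}_L\,L(\tau,z,\exp z)\le \mathrm{trdeg}_L\,L(g,z)+r-(n-k).$$

It suffices to show that the left side is at least $k+r$.

Let $O$ be the image of $L\{T_1,\ldots,T_r,Z_1,\ldots,Z_k\}$ under evaluation at $(\tau,z)$. It is a Noetherian local domain with maximal ideal $\mathfrak n=O\cap\mathfrak m$. The valuation with ring $C+\mathfrak m$ dominates $O$, and the values of the $\tau_j$ are linearly independent. Hence $m=\dim O\ge r$.

Write $O$ as a finite module over $L\{w_1,\ldots,w_m\}$. Extend the derivations $\partial_i=\partial/\partial w_i$ to the fraction field of $O$. A common constant is algebraic over $L$ and lies in ${}^*L$, so it lies in $L$.

Each $\partial_i$ satisfies the chain rule for convergent series in $(\tau,z)$. Indeed, $\partial_iO$ lies in a finitely generated $O$-module $H$. The error in the chain rule vanishes on polynomials, and it lies in $\mathfrak n^lH$ for series of order greater than $l$. So it lies in $\bigcap_l\mathfrak n^lH$, which is 0 by Krull's theorem.

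It follows that $\partial_i\exp z_j=\exp z_j\cdot\partial_iz_j$. Since the $w_i$ are series in $(\tau,z)$, it also follows that the gradients of the $\tau_j$ and $z_j$ span a space of dimension $m$.

Let $m'$ be the rank of the gradients of the $z_j$. As $L\cap\mathfrak m=0$, the elements $z_1,\dots,z_k$ are $\mathbb Q$-linearly independent modulo $L$. Ax's theorem gives $\mathrm{trdeg}_L\,L(z,\exp z)\ge k+m'$. Some $m-m'$ of the $\tau_j$ have gradients that are independent modulo those of the $z_j$. These $\tau_j$ are algebraically independent over $L(z,\exp z)$. The total is at least $k+m\ge k+r$. □

### 5.3. Two evaluations in $\Omega$

Choose $p$ so that every algebraic base of the fixed run is a unit at all places above $p$. For $1\le i\le2s$, let $y_i\in{}^*N$ be the class of the sequence $(p^{\nu^i})_{\nu\in N}$. The $y_i$ are infinitesimal, have logarithm 0, and are multiplicatively independent modulo $C^\times$. Fix any point $\mathbf x^0\in S$ and put

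$$x_i^*=x_i^0+D(y_i+y_{s+i})\qquad(1\le i\le s).$$

Then $\mathbf x^*\in{}^*S$ and $\mathrm{st}\,\mathbf x^*=\mathbf x^0$.

We make $\Omega^\times$ a module over a subring $R\subseteq\Omega$ in two ways, writing the action as $a^{[n]}$.

**(a)** $R={}^*\mathbb Z$, and $a^{[n]}$ is the coordinatewise power.

**(b)** $R=\mathbb Z+\mathfrak m$, and $a^{[n]}=a^{\mathrm{st}\,n}\exp\big((n-\mathrm{st}\,n)\log a\big)$.

In both cases $\log a^{[n]}=n\log a$. In case (b), the module laws follow from this identity and the functional equation of $\exp$.

In either case we evaluate the circuit at $\mathbf x^*$, using (1) with $\mu_\lambda=\lambda^{[n]}$ at power gates. We call the results the *(a)-values* and the *(b)-values*.

**Lemma 5.** Both evaluations are defined and take values in their ring $R$. The (a)-value of a gate $g$ is its coordinatewise value $g(\mathbf x^*)$. Its (b)-value lies in $g(\mathbf x^0)+\mathfrak m$.

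*Proof.* Use induction on the gates. Only power gates need an argument. In case (a), apply (1) in almost every coordinate.

In case (b), $A$ has finite entries, and $n=n_0+\delta$ with an integer $n_0\ge d$ and $\delta\in\mathfrak m$. It suffices to show that $Pow(A,n,\mu)-A^{n_0}$ has infinitesimal entries.

Prescribe Taylor coefficients of a function $h$ as follows. At 0 they all vanish. At $\lambda\ne0$, the $i$-th coefficient is

$$\left(\lambda^{[n]}\binom ni-\lambda^{n_0}\binom{n_0}i\right)\lambda^{-i}.$$

These data determine divided differences $h[z_0,\ldots,z_i]$, with repeated nodes allowed. Let $\lambda_0,\ldots,\lambda_{d-1}$ be the eigenvalues of $A$ with multiplicity. They are finite, being roots of a monic polynomial with finite coefficients. Newton's interpolation formula gives

$$Pow(A,n,\mu)-A^{n_0}=\sum_{i<d}h[\lambda_0,\ldots,\lambda_i]\prod_{j<i}(A-\lambda_jI).$$

So it is enough to prove the following for $i<d$ and finite nodes $z_0,\ldots,z_i$, where $\rho$ is a node of largest absolute value:

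$$h[z_0,\ldots,z_i]\in\rho^{\,n_0-i}\,\mathfrak m. \tag{2}$$

This is clear if $\rho=0$. Otherwise we use induction on $i$.

Suppose first that $z_j=\rho(1+u_j)$ with $u_j\in\mathfrak m$ for all $j$. This includes the case $i=0$. On $\rho(1+\mathfrak m)$, the prescribed Taylor coefficients are those of

$$h(\rho(1+U))=\rho^{n_0}\Phi(U,\delta,\delta\log\rho),$$

where

$$\Phi(U,V,V')=(1+U)^{n_0}\big(\exp(V'+V\log(1+U))-1\big).$$

The $i$-th divided difference of $\Phi$ in $U$ is a convergent series in $U_0,\ldots,U_i,V,V'$ without constant term. Its value at infinitesimals lies in $\mathfrak m$. Rescaling by $\rho$ gives (2).

In the remaining case, $\rho/(z_j-\rho)$ is finite for some node $z_j\ne\rho$. Then $h[z_0,\ldots,z_i]$ is the difference of two divided differences of order $i-1$, divided by $z_j-\rho$. By induction both lie in $\rho^{\,n_0-i+1}\mathfrak m$, and (2) follows. □

In particular, let an exponent have residue $r$ modulo $M$ on $S$, and let $n$ be its (a)-value or (b)-value. Then

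$$\zeta^{[n]}=\zeta^r\qquad\text{whenever }\zeta^M=1. \tag{3}$$

**Lemma 6.** In each of the cases (a) and (b), there is a field embedding $\iota:K\to\Omega$ that sends the formal value of every gate to its value in $\Omega$.

*Proof.* We carry out the construction first for (a) and then for (b), extending $\iota$ along the run.

Suppose that $\iota$ is defined at some stage and is correct on the processed gates. For $e\in E^c$, choose $k\ge1$ with all $\iota(ke_j)\in R$, and put

$$\psi(e)=\prod_j\iota(b_j^{1/k})^{[\iota(ke_j)]}.$$

By the module laws, $\psi$ is a homomorphism that does not depend on $k$. For the formal value $n$ of any processed gate, we have

$$\psi(ne)=\psi(e)^{[\iota n]},\qquad \log\psi(e)=\sum_j\iota(e_j)\log\iota b_j. \tag{4}$$

We maintain two conditions.

(i) $\iota X_i=x_i^*$, and $\iota\chi=\psi$ on $W$.

(ii) The $y_i$, the $\iota t_i$ and the $\iota b_j$ $(j\in J)$ are multiplicatively independent modulo $C^\times$.

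Let $F$ be the algebraic closure in $\Omega$ of $C(y,\iota t,(\log\iota b_j)_{j\in J})$. It contains $\iota K$. By (4), it contains all the elements in (ii) and their logarithms. Lemma 4 therefore gives:

(iii) The $y_i$, the $\iota t_i$ and the $\log\iota b_j$ $(j\in J)$ are algebraically independent over $C$.

In particular, the transcendence basis $(\mathbf x^*,\iota t)$ of $\iota K$ is algebraically independent over $C$. Since $\overline{\mathbb Q}$ is algebraically closed, this gives:

(iv) The fields $\iota K$ and $C$ are linearly disjoint over $\iota\overline{\mathbb Q}$.

Initially, Lemma 4 shows that the $y_i$ are algebraically independent. Hence so are the $x_i^*$, and an embedding satisfying (i) and (ii) exists.

*Step 1.* Adding a base preserves (i), and adding an algebraic base does not affect (ii). Suppose that $\lambda$ is added as a transcendental base, and that $y^a\iota(h)\in C^\times$. Here $y^a$ is a Laurent monomial in the $y_i$, and $h$ is one in $\lambda$, the $t_i$ and the old $b_j$ $(j\in J)$.

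Then $y^a$ is algebraic over $C(\mathbf x^*,\iota t)$. The derivation $\partial/\partial y_i-\partial/\partial y_{s+i}$ of $C(y,\iota t)$ kills that field, so it kills $y^a$. Thus $a_i/y_i=a_{s+i}/y_{s+i}$ for all $i$, which forces $a=0$. By (iv), $h\in\overline{\mathbb Q}$. By (A), all exponents of $h$ vanish. So (ii) is preserved.

*Step 2.* Suppose that $ne\notin W$, and put $g=\psi(ne)$. We claim that (ii) remains true when $g$ is added to the list.

Otherwise there is a vector $e'=z\,ne+w$, with $z\in\mathbb Z\setminus\{0\}$ and $w\in W$, such that $y^a\psi(e')\in C^\times$ for some $a$. Note that $e'\notin W$. Taking logarithms gives

$$\sum_j\iota(e'_j)\log\iota b_j\in C. \tag{5}$$

By (iii), $e'_j=0$ for $j\in J$. Write the other coordinates as $e'_j=\sum_lq_{jl}m_l$, where $q_{jl}\in\mathbb Q$ and $m_0=1,m_1,\ldots$ are $\mathbb Q$-linearly independent elements of $E$.

The $\iota m_l$ are linearly independent over $C$. In case (a) they lie in ${}^*\mathbb Q$. A relation over $C$ splits, in almost every coordinate, into relations over $\mathbb Q$ when its coefficients are expanded in a $\mathbb Q$-basis. So the relation is trivial. This also shows that the $m_l$ are linearly independent over $\overline{\mathbb Q}$ in $K$. Case (b) then follows from (iv).

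Thus (5) gives $\sum_{j\notin J}q_{jl}\log\iota b_j=0$ for each $l\ge1$. These $\iota b_j$ are multiplicatively independent $p$-adic units, so their logarithms are $\mathbb Q$-linearly independent. Hence $e'\in\mathbb Q^c\subseteq W$, a contradiction. This proves the claim.

Apply Lemma 4 to the enlarged list. All its members except possibly $g$, and all their logarithms, lie in $F$. Its length exceeds $\mathrm{trdeg}_CF$ by one. Therefore $g\notin F$, and $g$ is transcendental over $\iota K$. We may thus extend $\iota$ by $t_{u+1}^q\mapsto\psi(q\,ne)$ for $q\in\mathbb Q$, and then to the algebraic closure. Conditions (i) and (ii) hold again.

*Step 3.* By (i), (3) and (4),

$$\iota\mu_\lambda=(\iota\zeta)^r\psi(ne)=\big(\iota\zeta\cdot\psi(e)\big)^{[\iota n]}=(\iota\lambda)^{[\iota n]}.$$

Formula (1) commutes with field embeddings. So $\iota$ is correct on the new power gate. It is automatically correct on the other kinds of gates. □

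### 5.4. The decision procedure

**Lemma 7.** A polynomial over $\mathbb Q$ vanishes at the gate values for every input in $S$ if and only if it vanishes at the formal values.

*Proof.* If it vanishes throughout $S$, it vanishes at the (a)-values by Lemma 5. By Lemma 6 it vanishes at the formal values.

Conversely, suppose that it vanishes at the formal values, and let $\mathbf x^0\in S$ be arbitrary. By Lemma 6 it vanishes at the (b)-values for this $\mathbf x^0$. Apply $\mathrm{st}$ and Lemma 5. □

**Theorem 2.** Equivalence is decidable for matrix circuits, and hence for rectangular loop programs. Moreover, given programs for $f_1,\ldots,f_k\in\mathcal FRect$ of the same arity, we can compute generators of the ideal of all $P\in\mathbb Q[T_1,\ldots,T_k]$ with $P(f_1,\ldots,f_k)=0$.

*Proof.* By Lemma 2, we may regard the given functions as gates of one circuit. We use recursion on the number $s$ of inputs. For $s=0$ we evaluate the circuit.

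A cell with $s'$ infinite factors is parametrized by $N^{s'}$, by substituting constants and expressions $b+Dx_i$ for the inputs. So any cell with a singleton factor is handled by recursion.

Apply Lemma 3 with $(d,1)$. On each resulting cell, every exponent is either a constant below $d$ or everywhere at least $d$. Replace the powers of the first kind by sums and products. Each cell without singleton factors then gives a prepared circuit.

For this circuit, compute $M$ and apply Lemma 3 with $(0,M)$. On each new cell without singleton factors, Lemma 7 reduces equality of two gates to equality of their formal values, which is decidable.

The ideal of relations on such a cell is the ideal of the formal values, which is computed by elimination. The required ideal is the intersection of the ideals of the finitely many cells. □

## 6. Refutable Inference of Functions Computed by Rectangular Loop Programs

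A form has infinitely many instances. To reduce them to finitely many candidates, we show that a large coefficient either has no effect or is visible in the size of the output.

**Lemma 8.** Given a circuit, we can compute $B,D,\kappa$ with the following property. For each $(B,D)$-cell $S$, gate $g$ and input $x_i$, either $g$ does not depend on $x_i$ within $S$, or $x_i\le\kappa(g+1)$ throughout $S$.

*Proof.* The property survives refining the cells and increasing $\kappa$. We use induction on the gates. Inputs and constants are trivial.

Choose $q\geq1$ such that the $q$-th power of every Boolean $2d\times2d$ matrix is idempotent. By Lemma 3, refine the cells so that all earlier gates are constant modulo $\sim_{2qd,q}$ on each cell $S$.

We shall choose some earlier gates, called *relevant*, that determine $g$ on $S$ and that satisfy $h\le3qd(g+1)$ there. This suffices. If $g$ depends on $x_i$, then so does some relevant gate $h$, and the two bounds combine.

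For a sum, both arguments are relevant. For a product, both are relevant unless one is zero on $S$, in which case neither is.

Now let $g=(A^n)_{vw}$. Regard $A$ as a weighted digraph whose edges are its nonzero entries. The digraph and the matrix $\min(A,2)$ are constant on $S$. The value $g$ is the total weight of the walks of length $n$ from $v$ to $w$. Declare an entry relevant if it lies on such a walk. Every relevant entry is at most $g$. If $n$ is constant on $S$, we are done.

Otherwise $n=r+qj$, with $r<q$ fixed and $j\ge d$. Let $I_{ab}$ be a matrix unit. An edge $(a,b)$ is relevant exactly when the $(v,w)$ entry of the upper right block of

$$\begin{pmatrix}A&I_{ab}\\0&A\end{pmatrix}^{n}$$

is nonzero. By the choice of $q$, this does not depend on $j$. So the relevant entries are the same throughout $S$, and together with $n$ they determine $g$.

It remains to treat $n$. Put $G=A^q$ and

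$$g_j=(A^rG^j)_{vw},\qquad \Delta_j=g_{j+1}-g_j.$$

The digraph of $G$ is transitive. Hence every walk in it of length $j\ge d$ visits a vertex with a self-loop. Inserting one self-loop at the first such vertex maps the walks of length $j$ injectively to those of length $j+1$, with the same endpoints and no smaller weight. Thus $\Delta_j\ge0$ for $j\ge d$.

We have $\Delta_j=0$ exactly when, for the endpoints that contribute, this map is onto and all inserted self-loops have weight 1. That condition depends only on $j$ and $\min(A,2)$. So one of the following two cases holds uniformly on $S$.

Suppose that $\Delta_j=0$ for $d$ consecutive indices $j\ge d$. For $j\ge d$, the Cayley–Hamilton theorem gives a linear recurrence for $\Delta_j$ of order at most $d$ with no zero characteristic root. It can be run in both directions, so $\Delta_j=0$ for all $j\ge d$. Then the relevant entries alone determine $g$.

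Otherwise $g_j$ increases at least once in every $d$ steps. Then $g_j\ge j/d-2$, so $n\le3qd(g+1)$, and we declare $n$ relevant as well. □

**Lemma 9.** Let $B,D,\kappa$ be given by Lemma 8 for the function $F(\mathbf a,\mathbf x)$ of a form with $s$ inputs. Let $f=F(\mathbf a,\cdot)$, and let $T$ be the maximum of $f$ on $[0,B+D)^s$. Then $f=F(\mathbf a',\cdot)$ for some $\mathbf a'$ whose entries are at most $\max(B+D,\kappa(T+1))$.

*Proof.* Suppose that $a_i>\kappa(T+1)$. For any $\mathbf x$, the cell of $(\mathbf a,\mathbf x)$ contains a point $(\mathbf a,\mathbf x')$ with $\mathbf x'\in[0,B+D)^s$. At that point the inequality $a_i\le\kappa(F+1)$ fails. So $F$ does not depend on $a_i$ within that cell. We may therefore replace $a_i$ by the least member of its $\sim_{B,D}$-class without changing $f$. Repeat this for each $i$. □

Consecutive affine assignments can be merged without affecting rectangularity. Hence, for each arity, the functions in $\mathcal FRect(m)$ are exactly those computed by the instances of a finite computable list of forms, each with at most $m$ loops and $m$ work variables. The following machine eliminates candidates in the manner of [Miy95].

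```
procedure RIIM_Rect(m);
input: a presentation of a total function f;
output: a program in Rect(m), or "refute";
begin
  read one datum, and let s be its arity;
  list the forms for Rect(m) with s inputs;
  compute B, D, kappa satisfying Lemma 8 for all these forms;
  read until f is known on [0,B+D)^s, and let T be its maximum there;
  H := the instances with coefficients at most max(B+D, kappa(T+1));
  keep one program of each equivalence class in H;   /* Theorem 2 */
  repeat forever
    delete from H the programs that contradict the data;
    if H is empty then output "refute" and stop;
    if H has one member and nothing has been output then output it;
    read the next datum
end
```

**Theorem 3.** (1) The instances of any finite set of forms compute a refutably and finitely inferable class.

(2) For every $m\ge1$, the class $\mathcal FRect(m)$ is refutably and finitely inferable, uniformly in $m$.

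(3) The classes $\mathcal FRect(m)$ form a rich series slicing $\mathcal FRect$.

*Proof.* We prove (2) first. If $f\in\mathcal FRect(m)$, then by Lemma 9 and Theorem 2 exactly one program in $H$ computes $f$. It is never deleted, and every other member is eventually deleted. So it is the only output. If $f\notin\mathcal FRect(m)$, all members of the finite set $H$ are eventually deleted, and the machine refutes. The same machine, started with the given forms of arity $s$, proves (1).

For (3), the union of the classes is $\mathcal FRect$. It contains the characteristic functions of all finite subsets of $N$, since $\mathcal FLoop(1)$ does [Miy95, Theorem 2]. By Lemma 1(1), it is not refutably inferable. The class $\mathcal FRect(1)$ contains all constant functions.

It remains to show that the differences are infinite. Let the *size* of a state be 2 plus the sum of its variables. In a fixed program, an assignment multiplies the size by at most a constant. A rectangular nest entered with size $v$ executes at most $v^{O(1)}$ assignments, so it ends with size at most $2^{v^{O(1)}}$. Therefore each $f\in\mathcal FRect(m)$ satisfies

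$$f(\mathbf x)\le\exp_m\big((2+x_1+\cdots+x_s)^k\big)$$

for some $k$, where $\exp_m$ is the $m$-th iterate of $x\mapsto2^x$.

On the other hand, $m+1$ successive copies of `LOOP X1 X1:=2X1 END` compute a function $h$ with $h(\mathbf x)\ge\exp_{m+1}(x_1)$ for $x_1\ge1$. For every arity $s\geq1$, the functions $h+a$ with $a\in N$ thus lie in $\mathcal FRect(m+1)\setminus\mathcal FRect(m)$. □

## 7. Concluding Remarks

Rectangular loop programs contain $Loop(1)$, are closed under composition, and express polynomial, exponential and linear recurrent laws with natural coefficients. We have shown that their equivalence is decidable. Bounding only the numbers of loops and variables then gives hypothesis spaces that can be identified with one guess or refuted. By Theorem 1, both results fail when one inner loop may have a changing bound. In particular, no slicing of all primitive recursive functions can leave the coefficients of arbitrary loop programs unrestricted.

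We have not estimated the running time of the decision procedure. The complexity of equivalence for matrix circuits remains open.
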